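# One-way Communication and Linear Sketching for Search Problems under Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sanyal ("One-way Communication and Linear Sketching for Uniform Distribution", 2016), building on Kannan, Mossel and Yaroslavtsev (ECCC TR16-174), showed that on uniform inputs a $c$-bit one-way protocol for a Boolean function $f(x\oplus y)$ can be replaced by a linear sketch of $O(c)$ parities, with a constant-factor loss in error. The argument needs the correct answer to be unique. We ask what happens when an input may have up to $L\ge 2$ correct answers, and show that the price is a factor $\Theta(\log L)$. For every constant $\delta>0$, a $c$-bit one-way protocol with error $\epsilon$ on uniform inputs yields a sketch of $O(c\log L)$ parities with error $\epsilon+\delta$. For all large $c$ and $L$, some problems with a $c$-bit zero-error protocol need $\Omega(c\log L)$ parities to reach any fixed positive success probability.

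The proof replaces variance by Shannon entropy in Sanyal's main inequality, using the entropic polynomial Freiman–Ruzsa theorem. It also gives an almost-periodicity theorem for two-fold convolutions in $\mathbb F_2^n$, of optimal order for constant error and equal densities. In particular, if $\mathcal A\subseteq\mathbb F_2^n$ has density $\alpha$, then $\mathcal A+\mathcal A+\mathcal A+\mathcal A$ contains a subspace of codimension $O(\log^2(2/\alpha))$. The previous bound was $O(\log^3(2/\alpha))$, due to Hosseini, Kelley and Lovett (arXiv:2612.03344) and to Fei (arXiv:2611.38354).

---

We begin by extending the two complexity measures of Kannan et al. to problems with several answers.

**Definition 1** (Search problem). A *search problem* $R$ assigns to each $u\in\mathbb F_2^n$ a nonempty finite set $R(u)$ of valid answers. Its *ambiguity* is $\max_u|R(u)|$. We put $R^+(x,y):=R(x+y)$.

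- $D^{\to,U}_\epsilon(R^+)$ is the least number of bits that Alice, holding $x$, must send so that Bob, holding $y$, outputs a member of $R^+(x,y)$ with probability at least $1-\epsilon$. Here $x$ and $y$ are independent and uniform.
- $D^{lin,U}_\epsilon(R)$ is the least rank of a linear map $\pi$ such that some function of $\pi u$ lies in $R(u)$ with probability at least $1-\epsilon$. Here $u$ is uniform.

Boolean promise problems have ambiguity at most $2$. Approximating an integer within $\pm a$ has ambiguity $2a+1$, and finding a coordinate with a given property has ambiguity at most $n$.

Sanyal bounds Bob's error from below by the conditional variance of the one correct answer. For a search problem, Bob's answer may depend heavily on how $u$ was split into $x$ and $y$, and this step is unavailable. We know of no earlier treatment of the question. Fei's almost-periodicity theorem, applied to the level sets of Bob's output, would give $O(c\ell^2)$ parities when there are $2^\ell$ possible answers in all. Theorems 14 and 15 below determine the exact order, in terms of the ambiguity alone.

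Two published results are used. For random variables $X,Y$ in $\mathbb F_2^n$, let
$$d[X;Y]:=H(X'+Y')-\tfrac12H(X)-\tfrac12H(Y),$$
where $X',Y'$ are independent copies. Let $U_V$ be uniform on a subspace $V$.

**Fact 2** (Gowers, Green, Manners and Tao, "On a conjecture of Marton", Ann. of Math. 2025, Theorem 1.8). *For every random variable $Y$ in $\mathbb F_2^n$ there is a subspace $V$ with $d[Y;U_V]\le 6\,d[Y;Y]$.*

**Fact 3** (Entropic Balog–Szemerédi–Gowers lemma; Lemma A.2 of the same paper). *For jointly distributed $Y_1,Y_2$ in $\mathbb F_2^n$ and $Y_3=Y_1+Y_2$,*
$$\mathbb E_{t\sim Y_3}\,d[(Y_1\mid Y_3=t);(Y_2\mid Y_3=t)]\le 3I(Y_1;Y_2)+2H(Y_3)-H(Y_1)-H(Y_2).$$

Several ideas below come from earlier work.

- The operations $P^\pm$ are Arıkan's polar transforms, and Claim 5 is a form of the "endgame" of Gowers et al.
- Cohen and Zakharov (arXiv:2512.19884) iterated that endgame beyond the small-doubling regime; see also Park (arXiv:2610.38525). Claim 6 is a relative of their results, with entropy deficiency in place of entropy.
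- The sketch in Theorem 9 is a block version of Sanyal's greedy set of parities.
- Theorem 11 uses the sampling method of Croot and Sisask, with a resampling step like Fei's. The number of samples is chosen by the chain rule, as in the pinning lemmas of Montanari and of Raghavendra and Tan.

## 1 Notation

All random variables take finitely many values, and logarithms are to base $2$. We write $\mathrm{TV}$ for total variation distance. A *sketch* of rank $r=\operatorname{rk}\pi\ge0$ is a surjective linear map $\pi:\mathbb F_2^n\to\mathbb F_2^r$.

For a random variable $X$ in $\mathbb F_2^n$, define
$$\Delta(X):=n-H(X),\qquad \sigma(X):=\max_{\pi}\big(\operatorname{rk}\pi-2H(\pi X)\big),\tag{1}$$
where the maximum is over all sketches. Both lie in $[0,n]$. The first measures how far $X$ is from uniform. The second is large only if $X$ nearly fixes many parities.

A *source* $P=(X\mid A)$ is a random variable $X$ in $\mathbb F_2^n$ together with side information $A$. We identify sources that differ only by a relabelling of $A$. We write $\Delta(P)$ and $\sigma(P)$ for the averages of (1) over the conditional distributions of $X$ given $A$.

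Given independent copies $(X_i,A_i)$ of $(X,A)$, define
$$
\begin{aligned}
P^-&:=(X_1+X_2\mid A_1,A_2),\\
P^{[k]}&:=(X_1\mid X_1+X_2,\dots,X_1+X_k,\ A_1,\dots,A_k),\\
P^+&:=P^{[2]}.
\end{aligned}
$$
Superscripts are applied from left to right, so $P^{-+}=(P^-)^+$.

**Claim 4.** *Let $P$ be a source, let $j,k\ge1$, and let $\phi$ be either $\Delta$ or $\sigma$. Then:*

1. $(P^{[j]})^{[k]}=P^{[jk]}$.
2. $\phi(P^-)\le\phi(P)\le\phi(P^+)$.
3. $\phi\big((P^-)^{[k]}\big)\le\phi\big((P^{[k]})^-\big)$.
4. $\Delta(P^+)+\Delta(P^-)=2\Delta(P)$, *and* $\Delta(P^{[k]})\le k\Delta(P)$.

**Proof.** In part 1, both sides condition on all pairwise sums of $jk$ copies of $X$ and on all the copies of $A$.

The function $\phi$ is translation invariant and convex in the distribution. So it does not decrease when side information is added. Revealing $X_2$ in $P^-$ leaves a translate of $X_1$, and $P^+$ is $P$ with more side information. This proves part 2.

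In part 3, both sources concern $X_1+X_1'$, where the $X_i$ and $X'_i$ are independent copies. The left side conditions on the sums $(X_1+X_i)+(X_1'+X_i')$. The right side conditions on the two brackets separately.

For part 4, the chain rule gives
$$\Delta(P^{[k]})=n-kH(X\mid A)+H(X_1+X_2,\dots,X_1+X_k\mid A_1,\dots,A_k).$$
The last term is at most $(k-1)n$, and for $k=2$ it equals $n-\Delta(P^-)$. ∎

## 2 Relating Messages to Sketches in Entropy

Sanyal's Claim 6 says that a short sketch leaves at most a constant multiple of the variance that Alice's message leaves. In this section we prove the same for entropy. In place of the Fourier expansion, we decompose $\Delta(P)$ according to the number of copies of $P$ needed to fix parities. Put $\kappa:=1/36$.

**Claim 5.** *For every source $Q$,*
$$\Delta(Q^{-+})\le(1-\kappa)\,\Delta(Q^{+-})+\kappa\,\sigma(Q^{+-}).$$

**Proof.** Take four independent copies $(X_i,A_i)$ of $Q$. Let
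$$E:=(X_1+X_2+X_3+X_4,\ A_1,\dots,A_4),$$
$$Y_1:=X_1+X_2,\qquad Y_2:=X_2+X_3,\qquad Y_3:=X_1+X_3.$$
Then $Y_1+Y_2=Y_3$. From the definitions, $Q^{-+}=(Y_1\mid E)$ and $Q^{+-}=(Y_1\mid Y_3,E)$.

By permuting the copies, we see that the three entropies $H(Y_i\mid E)$ are equal. Likewise, the three informations $I(Y_i;Y_j\mid E)$ with $i\ne j$ have a common value
$$J=\Delta(Q^{+-})-\Delta(Q^{-+}).$$

Apply Fact 3 conditioned on each value of $E$, and average. Given $Y_3$, the variable $Y_2$ is a translate of $Y_1$. Hence
$$\mathbb E\,d[Y;Y]\le 3J,\tag{2}$$
where $Y$ ranges over the conditional distributions of $Q^{+-}$.

If $\pi$ is a sketch with kernel $V$, then $H(Y+U_V)=H(\pi Y)+\dim V$. Therefore
$$2d[Y;U_V]=\Delta(Y)-\big(\operatorname{rk}\pi-2H(\pi Y)\big).$$
Fact 2 now gives $\Delta(Y)-\sigma(Y)\le12\,d[Y;Y]$. Averaging and using (2), we get
$$\Delta(Q^{+-})-\sigma(Q^{+-})\le36J,$$
which rearranges to the claim. ∎

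**Claim 6.** *Let $\rho:=1-\kappa/2$. For every source $Q$ and every integer $t\ge0$,*
$$\Delta(Q^-)\le\rho^t\Delta(Q)+\sigma\big(Q^{[2^t]}\big).$$

**Proof.** We use induction on $t$, for all sources at once. The case $t=0$ follows from Claim 4(2).

Assume the statement for $t$, and let $s:=\sigma(Q^{[2^{t+1}]})$. By Claim 4(1)–(3), each of
$$\sigma\big((Q^+)^{[2^t]}\big),\qquad\sigma\big((Q^-)^{[2^t]}\big),\qquad\sigma(Q^{+-})$$
is at most $s$. Thus
$$
\begin{aligned}
2\Delta(Q^-)&=\Delta(Q^{-+})+\Delta(Q^{--})&&\text{(Claim 4(4))}\\
&\le(1-\kappa)\Delta(Q^{+-})+\kappa s+\Delta(Q^{--})&&\text{(Claim 5)}\\
&\le\rho^t\big((1-\kappa)\Delta(Q^+)+\Delta(Q^-)\big)+2s&&\text{(induction, for $Q^+$ and $Q^-$)}\\
&=\rho^t\big(2\Delta(Q)-\kappa\Delta(Q^+)\big)+2s&&\text{(Claim 4(4))}\\
&\le2\rho^{t+1}\Delta(Q)+2s.&&\text{(Claim 4(2))}
\end{aligned}
$$
∎

For a source $P$, write $P_j:=P^{[2^j]}$, so that $P_{j+1}=P_j^+$.

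**Claim 7.** *For every source $P$,*
$$\Delta(P)\le2^{265}\sum_{j\ge0}2^{-j}\sigma(P_j^-).$$

**Proof.** Let $a_j:=2^{-j}\Delta(P_j^-)$ and $s_j:=2^{-j}\sigma(P_j^-)$. Both are at most $n2^{-j}$, so all the series below converge. Since $\Delta(P_j^-)=2\Delta(P_j)-\Delta(P_{j+1})$, the sum of the $a_j$ telescopes:
$$\sum_{j\ge0}a_j=2\Delta(P).\tag{3}$$

Take $t=260$, for which $\rho^t\le\kappa$. Claim 6 for $Q=P_j^-$, followed by Claim 4(3) and (1), gives
$$\Delta(P_j^{--})\le\kappa\Delta(P_j^-)+\sigma(P_{j+t}^-).$$
Hence
$$
\begin{aligned}
(2-\kappa)\Delta(P_j^-)-\sigma(P_{j+t}^-)&\le2\Delta(P_j^-)-\Delta(P_j^{--})\\
&=\Delta(P_j^{-+})&&\text{(Claim 4(4))}\\
&\le(1-\kappa)\Delta(P_{j+1}^-)+\kappa\,\sigma(P_{j+1}^-).&&\text{(Claim 5)}
\end{aligned}
$$
Dividing by $2^j$, we obtain
$$(2-\kappa)a_j\le(2-2\kappa)a_{j+1}+2^ts_{j+t}+2\kappa s_{j+1}.$$
Summing over $j$ gives $\kappa\sum_ja_j\le(2^t+1)\sum_js_j$. Together with (3), this proves the claim. ∎

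Call a source $(T\mid B)$ *spread* if $H(\pi T\mid B)\ge\frac12\operatorname{rk}\pi$ for every sketch $\pi$. Put $\gamma:=2^{-267}$. All that matters about $\gamma$ is that it does not depend on $n$.

**Claim 8.** *Let $(T\mid B)$ be spread, and let $P=(X\mid A)$ be a source independent of $(T,B)$. Then*
$$\Delta(X+T\mid A,B)\le(1-\gamma)\,\Delta(P).$$

**Proof.** For every source $P=(X\mid A)$, taken independent of $(T,B)$, define
$$\theta(P):=H(X+T\mid A,B)-H(X\mid A)\ge0.$$
We must show that $\theta(P)\ge\gamma\Delta(P)$.

Adding $H(X_1+X_2\mid A_1,A_2)$ to both terms of $\theta(P^+)$ gives
$$\theta(P^+)=H(X_1+T,\,X_2+T\mid A_1,A_2,B)-2H(X\mid A).$$
Therefore
$$2\theta(P)-\theta(P^+)=I(X_1+T;\,X_2+T\mid A_1,A_2,B).\tag{4}$$

Condition on a value of $(A_1,A_2)$. This does not change the distribution of $(T,B)$. Let $\pi$ attain the maximum in $\sigma(X_1+X_2)$ under this conditioning. Then
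$$
\begin{aligned}
I(X_1+T;X_2+T\mid B)&\ge H(\pi X_1+\pi T\mid B)-H(\pi X_1+\pi T\mid\pi X_2+\pi T,B)&&\text{(data processing)}\\
&\ge H(\pi T\mid B)-H(\pi X_1+\pi X_2)\\
&\ge\tfrac12\,\sigma(X_1+X_2).&&\text{($(T\mid B)$ is spread)}
\end{aligned}
$$
Averaging over $(A_1,A_2)$ and using (4), we get
$$2\theta(P)-\theta(P^+)\ge\tfrac12\sigma(P^-).$$
Apply this to $P_j$, divide by $2^j$, and sum over $j$. The left side telescopes to at most $2\theta(P)$. Hence
$$\theta(P)\ge\tfrac14\sum_{j\ge0}2^{-j}\sigma(P_j^-)\ge\gamma\Delta(P).\qquad\text{(Claim 7)}$$
∎

**Theorem 9.** *For every source $(T\mid B)$ there is a sketch $\pi$ of rank at most $2\Delta(T\mid B)$ with the following property. If $Y$ is uniform on $\mathbb F_2^n$ and the pair $(Y,Z)$ is independent of $(T,B)$, then*
$$I(Z;\,Y+T,B\mid\pi Y)\le(1-\gamma)\,I(Z;Y\mid\pi Y).$$

**Proof.** Choose $\pi$ to maximize $\operatorname{rk}\pi-2H(\pi T\mid B)$, and let $r$ be its rank. The maximum is nonnegative, so
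$$r\le2\big(r-H(\pi T\mid B)\big)\le2\Delta(T\mid B).$$

Change basis so that vectors are written $w=(w',w'')$ with $w'=\pi w$. For any sketch $\tau$ on $\mathbb F_2^{n-r}$, compare $\pi$ with the sketch $w\mapsto(w',\tau w'')$. Maximality gives
$$\operatorname{rk}\tau-2H(\tau T''\mid T',B)\le0.$$
So $(T''\mid T',B)$ is a spread source on $\mathbb F_2^{n-r}$.

Given $Y'$, the pair $(Y+T,B)$ carries the same information as $(Y''+T'',T',B)$. Moreover, $(T',B)$ is independent of $(Y,Z)$, and $Y''+T''$ is uniform given $(Y',T',B)$. Thus, computing $\Delta$ in $\mathbb F_2^{n-r}$,
$$
\begin{aligned}
I(Z;Y+T,B\mid\pi Y)&=\Delta(Y''+T''\mid Z,Y',T',B)\\
&\le(1-\gamma)\,\Delta(Y''\mid Z,Y')&&\text{(Claim 8)}\\
&=(1-\gamma)\,I(Z;Y\mid\pi Y).
\end{aligned}
$$
∎

**Corollary 10.** *Let $x,y$ be independent and uniform, let $u=x+y$, and let $M$ be a message computed from $x$. There is a sketch $\pi$ of rank at most $2I(x;M)$ such that every function $f$ on $\mathbb F_2^n$, with any range, satisfies*
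$$H(f(u)\mid\pi u)\le\gamma^{-1}H(f(u)\mid M,y).$$

**Proof.** Apply Theorem 9 with $(T\mid B)=(x\mid M)$, $Y=u$ and $Z=f(u)$. Then $Y+T=y$, and the conclusion reads
$$H(f(u)\mid M,y,\pi u)\ge\gamma H(f(u)\mid\pi u).$$
Removing $\pi u$ from the conditioning on the left can only increase that side. ∎

## 3 Relating One-way Protocols to Sketches for Search Problems

Let $T$ be a random variable in $\mathbb F_2^n$, and let $T_1,\dots,T_k$ be independent copies of it. Let $\pi_{T,k}$ be the sketch that Theorem 9 gives for the source $T^{[k]}$. By Claim 4(4),
$$\operatorname{rk}\pi_{T,k}\le2k\Delta(T).\tag{5}$$

Suppose that $Y$ is uniform and that $(Y,Z)$ is independent of the $T_i$. Put $W_i:=Y+T_i$. The tuple $(W_1,\dots,W_k)$ carries the same information as $Y+T_1$ together with the sums $T_1+T_i$. So, for $\pi=\pi_{T,k}$, Theorem 9 gives
$$I(Z;W_1,\dots,W_k\mid\pi Y)\le(1-\gamma)\,I(Z;Y\mid\pi Y).\tag{6}$$

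**Theorem 11.** *Let $\pi=\pi_{T,k}$. Let $Y$ be uniform, let $v$ be uniform on $\ker\pi$, and let $(Y,Z)$, $T$ and $v$ be independent. Then*
$$\mathrm{TV}\big((Z,\,Y+T),\ (Z,\,Y+T+v)\big)\le\frac2\gamma\sqrt{\frac{I(Z;Y\mid\pi Y)}{k}}.$$

**Proof.** Let $h:=I(Z;Y\mid\pi Y)$, and for $0\le j\le k$ let $N_j:=(\pi Y,W_1,\dots,W_j)$. By the chain rule and (6), some $j<k$ satisfies
$$I(Z;W_{j+1}\mid N_j)\le h/k.$$

Draw $\tilde Y$ from the conditional distribution of $Y$ given $N_j$, using fresh randomness. Then $\tilde Y$ is uniform and $\pi\tilde Y=\pi Y$. By data processing and (6),
$$I(Z;\tilde Y\mid\pi\tilde Y)\le I(Z;N_j\mid\pi Y)\le(1-\gamma)h.\tag{7}$$

Let $T$ be independent of all these variables. Given $N_j$, the variable $\tilde Y+T$ is independent of $Z$ and has the same distribution as $W_{j+1}$. Hence the relative entropy of $(Z,N_j,W_{j+1})$ with respect to $(Z,N_j,\tilde Y+T)$ equals $I(Z;W_{j+1}\mid N_j)$. Pinsker's inequality gives
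$$\mathrm{TV}\big((Z,Y+T),(Z,\tilde Y+T)\big)\le\sqrt{h/k}.\tag{8}$$

The sketch $\pi$ depends only on $T$ and $k$, so we may repeat this step with $(Z,\tilde Y)$ in place of $(Z,Y)$. We obtain pairs $(Z,Y_i)$ with $Y_0=Y$. Each $Y_i$ is uniform, and each $(Z,\pi Y_i)$ is distributed as $(Z,\pi Y)$. By (7),
$$I(Z;Y_i\mid\pi Y_i)\le(1-\gamma)^ih.$$

The left side is the relative entropy of $(Z,Y_i)$ with respect to $(Z,Y+v)$. So $(Z,Y_i)$ converges to $(Z,Y+v)$ in total variation. Adding (8) over all the steps bounds the distance in the theorem by
$$\sqrt{h/k}\,\sum_{i\ge0}(1-\gamma)^{i/2}\le\frac2\gamma\sqrt{h/k}.$$
∎

We record the consequence for sumsets before returning to protocols.

**Corollary 12.** *Let $\mathcal A\subseteq\mathbb F_2^n$ have density $\alpha>0$, and let $\beta,\eta\in(0,1]$. There is a subspace $V$ of codimension*
$$O\big(\eta^{-2}\log(1/\alpha)\log(2/\beta)\big)$$
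*such that every set $\mathcal B$ of density at least $\beta$ satisfies*
$$\mathrm{TV}(a+b,\ a+b+v)\le\eta,$$
*where $a,b,v$ are independent and uniform on $\mathcal A,\mathcal B,V$. In particular, $\mathcal A+\mathcal A+\mathcal A+\mathcal A$ contains a subspace of codimension $O(\log^2(2/\alpha))$.*

**Proof.** Take $T=a$, $k=\lceil4\log(2/\beta)/(\gamma\eta)^2\rceil$ and $V=\ker\pi_{T,k}$. The bound on the codimension is (5).

Let $Z$ be uniform and independent of $a,b,v$, and put $Y:=Z+b$. Then
$$I(Z;Y\mid\pi Y)\le I(Z;Y)=\Delta(b)\le\log(1/\beta).$$
The distance in Theorem 11 equals $\mathrm{TV}(a+b,a+b+v)$. This proves the first statement.

Now take $\mathcal B=\mathcal A$ and $\eta=1/4$. The distribution of $a+b+v$ is invariant under every $w\in V$, so $\mathrm{TV}(a+b,a+b+w)\le1/2$. Hence $\mathcal A+\mathcal A$ meets $\mathcal A+\mathcal A+w$. ∎

For constant $\eta$, Fei obtains codimension $O(\log(2/\alpha)\log^2(2/\beta))$. Hosseini, Kelley and Lovett obtain $O(\log^3(2/\alpha))$ for two summands from $\mathcal A$, and $O(\log^2(2/\alpha))$ for four. Their Theorem 4 shows that two summands can require codimension $\Omega(\log^2(1/\alpha))$. So the first statement of Corollary 12 has the optimal order when $\alpha=\beta$ and $\eta<1$ is constant.

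For the rest of this section, fix a search problem $R$ of ambiguity at most $L$. Fix also a one-way protocol $\Pi$ for $R^+$, of cost $c_\Pi=D_\epsilon^{\to,U}(R^+)$ and error at most $\epsilon$. Let $\delta\in(0,\frac12]$ and $\eta:=\delta/3$.

The messages of probability below $\eta2^{-c_\Pi}$ have total probability at most $\eta$. So some message $m$ has probability at least $\eta2^{-c_\Pi}$ and conditional success probability at least $1-\epsilon-\eta$. Let $T$ be Alice's input conditioned on $m$. Then
$$\Delta(T)\le c_\Pi+\log(1/\eta).\tag{9}$$

Let $Y$ be Bob's input, and let $g(Y)$ be his output on receiving $m$. Put $p(y):=\Pr[g(y)\in R(y+T)]$. Define
$$Z:=\begin{cases}g(Y)&\text{if }p(Y)\ge\eta,\\ \bot&\text{otherwise,}\end{cases}$$
where $\bot$ is a new symbol that is never valid. Then
$$\Pr[Z\in R(Y+T)]\ge1-\epsilon-2\eta.\tag{10}$$

The range of $Z$ may be very large. The next claim shows that little of its entropy remains once the sketch is known.

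**Claim 13.** *Let $k_0:=\lceil\eta^{-1}\ln(2/\gamma)\rceil$. For every $k\ge k_0$, the sketch $\pi=\pi_{T,k}$ satisfies*
$$H(Z\mid\pi Y)\le h_0:=\frac2\gamma\big(1+\log(k_0L+1)\big).$$

**Proof.** Let $h:=H(Z\mid\pi Y)$. Since $Z$ is a function of $Y$, we have $h=I(Z;Y\mid\pi Y)$.

The list $\{\bot\}\cup R(W_1)\cup\dots\cup R(W_{k_0})$ has at most $k_0L+1$ members. Let $F$ be the event that $Z$ is missing from it. For every $y$,
$$\Pr[F\mid Y=y]\le(1-\eta)^{k_0}\le\gamma/2.\tag{11}$$

Let $q(\cdot\mid\pi Y)$ be the conditional distribution of $Z$ given $\pi Y$. The quantity $\log(1/q(Z\mid\pi Y))$ is a nonnegative function of $Y$ with mean $h$. Therefore
$$
\begin{aligned}
\gamma h&\le H(Z\mid\pi Y,W_1,\dots,W_k)&&\text{(from (6))}\\
&\le1+\log(k_0L+1)+\Pr[F]\,H(Z\mid\pi Y,F)&&\text{(reveal whether $F$ holds)}\\
&\le1+\log(k_0L+1)+\mathbb E\Big[\mathbf 1_F\log\frac1{q(Z\mid\pi Y)}\Big]&&\text{(Gibbs' inequality)}\\
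&\le1+\log(k_0L+1)+\gamma h/2.&&\text{(from (11))}
\end{aligned}
$$
Rearranging gives $h\le h_0$. ∎

**Theorem 14.** *Let $R$ be a search problem of ambiguity at most $L$. For all $\epsilon\ge0$ and $\delta\in(0,\frac12]$,*
$$D^{lin,U}_{\epsilon+\delta}(R)=O\!\left(\frac1{\delta^2}\Big(D^{\to,U}_\epsilon(R^+)+\log\frac1\delta\Big)\log\frac L\delta\right),$$
*where the implied constant is absolute.*

**Proof.** Let
$$k:=\max\big\{k_0,\ \lceil4h_0/(\gamma\eta)^2\rceil\big\}=O\big(\delta^{-2}\log(L/\delta)\big),$$
and let $\pi:=\pi_{T,k}$. By (5) and (9), the rank of $\pi$ is within the stated bound.

Let $v$ be independent and uniform on $\ker\pi$, and put $u:=Y+T+v$. Then
$$
\begin{aligned}
\Pr[Z\in R(u)]&\ge\Pr[Z\in R(Y+T)]-\frac2\gamma\sqrt{h_0/k}&&\text{(Theorem 11, Claim 13)}\\
&\ge1-\epsilon-3\eta.&&\text{(from (10))}
\end{aligned}
$$

The input $u$ is uniform. Given $Z$ and $\pi u$, it is uniform on its coset of $\ker\pi$. So $Z$ is independent of $u$ given $\pi u$, and it can be sampled from $\pi u$ alone. Fixing the best answer for each value of $\pi u$ gives a deterministic decoder with error at most $\epsilon+\delta$. ∎

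The additive term $\delta$ cannot be replaced by a multiple of $\epsilon$. Podolskii and Sluch (arXiv:2310.20606) give partial Boolean functions, which have ambiguity $2$, with an exponential gap between the two measures at error $0$. We do not claim that the dependence on $\delta$ in Theorem 14 is optimal.

## 4 The Factor $\log L$ is Necessary

In the basic example, a valid answer is any point $z$ together with the value of a bent function at $u+z$. Bob can choose $z=y$, so that he only needs the value at $x$. An address then selects one of many such instances.

**Theorem 15.** *Let $\tau\in(0,1)$ and $s:=\lceil\log(4/\tau)\rceil$. For all integers $c\ge s+1$ and $L\ge2^{4s}$, there is a search problem $R$ of ambiguity at most $L$ such that*
$$D_0^{\to,U}(R^+)\le c\qquad\text{and}\qquad D^{lin,U}_{1-\tau}(R)\ge\frac{\tau}{32(s+1)}\,c\log L.$$

**Proof.** Let $\ell$ be the largest even integer that is at most $\log L$. Let $t$ be the largest power of $2$ with $(s+1)t\le c$. Then
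$$\ell\ge\max\{4s,\tfrac12\log L\}\qquad\text{and}\qquad t\ge\frac{c}{2(s+1)}.$$

Identify $\mathbb F_2^\ell$ with $\mathbb F_q^2$, where $q=2^{\ell/2}$. Fix a surjective $\mathbb F_2$-linear map $\lambda:\mathbb F_q\to\mathbb F_2^s$, and put $\varphi(a,b):=\lambda(ab)$.

For nonzero $\xi\in\mathbb F_2^s$, the function $\xi\cdot\varphi(a,b)$ is a nondegenerate bilinear form in $a$ and $b$. So every Fourier coefficient of $(-1)^{\xi\cdot\varphi}$ has magnitude $1/q$. The mean of $(-1)^{\xi\cdot\varphi}$ on an affine subspace of codimension $j$ is a signed sum of $2^j$ such coefficients. Hence, for $w$ uniform on such a subspace and any $e\in\mathbb F_2^s$,
$$\Pr[\varphi(w)=e]\le2^{-s}+2^{j-\ell/2}.\tag{12}$$

An input $u$ consists of an address $i\in\mathbb F_2^{\log t}$ and one block $u_{i'}\in\mathbb F_2^\ell$ for each of the $t$ addresses $i'$. Define
$$R(u):=\big\{(z,\ \varphi(u_i+z)):z\in\mathbb F_2^\ell\big\}.$$
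The ambiguity is $2^\ell\le L$.

For the protocol, Alice sends her share of the address and the value of $\varphi$ on each of her blocks. This takes $\log t+st\le c$ bits. Bob computes $i$ and outputs $(y_i,\varphi(x_i))$. This answer is always valid, since $u_i+y_i=x_i$.

Now take a sketch of rank $r$, and reveal the address to the decoder as well. What remains is a space of at most $r$ dimensions of linear forms in the blocks, and this space does not depend on the address. Let $r_i$ be the dimension of its subspace of forms that involve only block $i$. These subspaces are independent, so $\sum_ir_i\le r$.

Given the address $i$ and the sketch value, the decoder's answer $(z,e)$ is fixed, and $u_i+z$ is uniform on an affine subspace of codimension $r_i$. By (12) and Markov's inequality, the success probability is at most
$$2^{-s}+2^{-\ell/4}+\Pr_i[r_i>\ell/4]\ \le\ \frac\tau2+\frac{4r}{t\ell}.$$
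Success probability $\tau$ therefore requires $r\ge\tau t\ell/8$, which gives the stated bound. ∎

Theorems 14 and 15 together answer our question.

**Corollary 16.** *Fix $\epsilon\ge0$ and $\delta>0$ with $\epsilon+\delta<1$, and let $c$ and $L$ be sufficiently large. Among search problems $R$, on any number of input bits, with ambiguity at most $L$ and $D^{\to,U}_\epsilon(R^+)\le c$, the largest value of $D^{lin,U}_{\epsilon+\delta}(R)$ is*
$$\Theta_{\epsilon,\delta}(c\log L).$$
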